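# Recovering Phase When Part of the Cycle Is Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic phase of an oscillator depends on the entire future of a trajectory, so data that omit an arc of the limit cycle seem unable to determine it. Wilshin, Kvalheim, Scott and Revzen nevertheless found that their least squares estimate of the Temporal 1-Form survived the deletion of a third of the cycle, and left the explanation open. We prove that this unregularized estimator does recover the phase of analytic oscillators across a gap, and we find the sharp threshold. If the oscillator is analytic in an angular strip of half-width $\sigma$, the estimates converge exponentially around the whole cycle whenever the missing angle $\ell$ satisfies $\sin(\ell/4)<\sinh(\sigma/2)$. We also show that: (i) beyond the threshold the estimates can fail at every observed state; (ii) recovery extends to general observation regions, including some that miss the cycle entirely; (iii) after a preliminary regression, the method attains the optimal error exponent under random noise; (iv) on noisy steady-state data it can be insensitive to a gap for a second, spurious reason.

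## I. Phase from part of a cycle

Recordings of oscillators often lose the same part of every cycle, as when a limb is occluded or a sensor saturates. Whether such recordings determine isochrons and phase response curves (PRCs) matters to anyone who builds phase models from experiments.

Wilshin et al. [1] estimate phase from pairs of states and velocities by fitting its differential, the "Temporal 1-Form". Their convergence theorem requires data throughout a forward invariant neighborhood of the cycle. Yet their guineafowl isochrons changed little when about a third of every cycle was removed. They ask why, and whether a guarantee is possible without forward invariance [1, Sec. V C and Remark 11].

We give such a guarantee and determine its limits. The main text describes the results. Formal statements and proofs are in the Supplemental Information (SI).

## II. The phase equation and its false solutions

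Write the state as $q=(\theta,y)\in\mathbb T\times\mathbb R^{d-1}$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $d\ge2$. Let $\dot q=f(q)$ have an exponentially stable limit cycle $\Gamma$ of angular frequency $\omega$, winding once around $\mathbb T$. On the basin of $\Gamma$ the asymptotic phase [2] is $\phi=\theta+u$, with $u$ real valued. The Temporal 1-Form $d\phi$ is the only continuous closed form on the basin satisfying

$$\langle d\phi,f\rangle=\omega \tag{1}$$

[1, Thm. 1]. Its values along $\Gamma$ are the PRC.

Now suppose that states are observed only in $K=I\times Q$, where $I=[-\alpha,\alpha]$ with $0<\alpha<\pi$, and $Q$ is a closed cube centered at $0$. The gap has length $\ell=2\pi-2\alpha$.

On $K$, equation (1) has infinitely many solutions, because any function constant along trajectories may be added to $\phi$. For $\dot\theta=1$, $\dot y=-y$, every function $\theta+F(ye^\theta)$ fits the data exactly. For merely smooth oscillators, no method can remove this ambiguity (Lemma 1). Even for analytic $f$, infinitely many false solutions are analytic on $K$.

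## III. Selecting phase by series expansion

The false solutions differ from the true one in not being periodic. If $ye^\theta$ is continued into the gap from both ends, the two continuations disagree at the midpoint. This limits how well trigonometric polynomials approximate it, even on the observed arc. At order $n$ the error is about $e^{-\kappa n}$, where

$$e^{\kappa}=\cot^2\frac\alpha4=\frac{1+\sin(\ell/4)}{1-\sin(\ell/4)}. \tag{2}$$

The true $u$ is periodic, and may be approximated faster. In that case least squares should prefer it.

To prove this, one must exclude all approximate false solutions at once, including those that vary with $n$ and have high degree in $y$. Our main tool is an inequality that does so (Lemma 5). It bounds a closed form $\beta$ of order $n$ around the *whole* cycle by $e^{(\kappa+\epsilon)n}$ times the size of the single component $\langle\beta,f\rangle$ on the observed data.

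The constant (2) is known from the theory of Fourier extension, developed by Huybrechs and by Adcock, Huybrechs and Martín-Vaquero [3, 4]. Demanet and Townsend [5] showed that least squares extrapolates analytic functions with an optimal fractional power of the noise, and our noise analysis follows their choice of degree and their Chebyshev lower bound. In those works the unknown function is itself sampled. Here only an equation with an infinite-dimensional kernel is sampled.

Other approaches estimate phase by regression on time series [6, 7], solve (1) for a known model [8], or extend locally learned Koopman eigenfunctions along trajectories [9]. We know of no previous convergence theorem for phase estimation with an unobserved arc.

## IV. Algorithm

Fix an integer $M\ge1$. Let $\mathcal P_n$ consist of the real functions in the span of $e^{ik\theta}y^j$, with $|k|\le n$ and each exponent $j_i\le Mn$. Given pairs $(q_i,\dot q_i)$, compute

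$$(\hat\beta_n,\hat\omega_n)\in\mathop{\rm argmin}_{\beta\in d\theta+d\mathcal P_n,\ \varpi\in\mathbb R}\ \frac1N\sum_{i=1}^N\big(\langle\beta(q_i),\dot q_i\rangle-\varpi\big)^2. \tag{3}$$

The frequency $\varpi$ may be left free or fixed at $\omega$, corresponding to equations (11) and (10) of [1]. For $d=2$ the basis is that of [1]. For $d>2$ we include all powers of the out-of-plane coordinates, where [1] keeps only the first.

We treat the coordinates as given, and call them *rectified* if $\Gamma=\mathbb T\times\{0\}$. The minimization has no penalty, no boundary condition at the gap, and no knowledge of where $f$ is analytic.

## V. Performance across a gap

### A. A sharp threshold

Work in rectified coordinates. Suppose that $u$ and the slope $dy/d\theta$ of the trajectories are analytic for $|\operatorname{Im}\theta|<\sigma$. With exact data, (3) converges exponentially on a neighborhood of the entire cycle whenever

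$$\sin(\ell/4)<\sinh(\sigma/2). \tag{4}$$

It recovers the frequency, the PRC and the curvature of the isochrons, including inside the gap (Theorem 1).

Thus every analytic oscillator tolerates some gap. A missing third of the cycle is tolerated once $\sigma$ exceeds approximately $0.96$. If $\sigma\ge2\log(1+\sqrt2)\approx1.76$, any observed arc suffices, however short.

If inequality (4) is reversed, there are oscillators for which the estimates fail at every observed state. More precisely, each gap determines a critical region of complex angles. Provided the slope is analytic on its closure, a singularity of the phase inside this region drives the freely estimated frequency to zero along a subsequence.

### B. Other observation regions

Theorem 2 drops both rectification and the product shape of $K$. It gives convergence throughout a forward invariant set containing $K$, under a condition on approximation rates. The condition is sharp for rational vector fields, which include polynomial differential equations written in cylindrical coordinates. When $f$ and $u$ are entire, data from any small ball suffice.

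### C. Noise

Errors are amplified by about $e^{\kappa n}$, so noise limits the useful order. Suppose that $u$ is analytic in the region corresponding to approximation rate $e^{-\rho n}$, with $\rho>\kappa$. With $N$ independent noisy velocities, a preliminary regression followed by a bounded version of (3) has error at most

$$N^{-\frac12(1-\kappa/\rho)+\epsilon}.$$

No estimator improves this exponent uniformly, even at a single observed point of the cycle (Theorem 3).

### D. Partial data in guineafowl

Agreement between fits with and without a gap does not by itself show that either is right. Suppose that the velocity noise is small, but large compared with the spread of the data about the cycle, and has covariance proportional to $D$. Theorem 4 shows that the fixed-frequency fit then approaches

$$\zeta=\frac{\omega D^{-1}f}{f^{\mathsf T}D^{-1}f}. \tag{5}$$

This expression is pointwise, so deleting a sector does not affect it elsewhere. In general it is not the PRC.

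We have not reanalyzed the guineafowl recordings. At order six with a third of the cycle missing, $e^{\kappa n}=3^6=729$, so this second mechanism should be considered for those data. Comparing the fitted PRC with (5) would test for it.

## VI. Conclusion

The periodicity of a Fourier basis can select the true phase from infinitely many local solutions. The results separate three situations.

1. For merely smooth oscillators, forward invariance of the observed region is necessary.
2. For analytic oscillators it is not, and (4) is the sharp guarantee for least squares.
3. For noisy data concentrated near the cycle, insensitivity to a gap can instead reflect bias.

We have not treated equality in (4), errors in the measured states, or estimation of the rectifying coordinates.

# Supplemental Information

## 1. Assumptions about the data

Throughout, $f$ is at least $C^1$ and has flow $\Phi_t$. A set is *regular* if it is the closure of a bounded Lipschitz domain. The states $q_i$ lie in a regular subset $K$ of the basin, and $\dot q_i=f(q_i)+\eta_i$. Until sec. 7 the errors $\eta_i$ are arbitrary. Put

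$$S^2=\frac1N\sum_i|\eta_i|^2,\qquad \|F\|_{\rm emp}^2=\frac1N\sum_i|F(q_i)|^2,\qquad \|F\|_A=\sup_A|F|.$$

We assume that the sample used at order $n$ *resolves* $K$. This means that every ball of radius $n^{-3}$ centered in $K$ contains at least a fraction $n^{-4d}$ of the states. For independent draws from a density bounded below on $K$, a covering argument and Chernoff's bound give this with probability tending to one, provided $N\ge n^{4d}$.

Let $\mathcal Z_n=\{c\,d\theta+dw:\ c\in\mathbb R,\ w\in\mathcal P_n\}$. The components of these forms belong to $\mathcal P_n$. The *bounded version* of (3) adds the constraint $\|\beta\|_K\le n$. Unless otherwise stated, the frequency may be either free or fixed. Constants $C$ do not depend on $n$, the sample, or $\beta$.

**Lemma 1.** *If $K$ is not forward invariant, there is a smooth positive multiple of $f$, equal to $f$ on $K\cup\Gamma$, whose Temporal 1-Form differs from $d\phi$ on $K$.*

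*Proof.* Choose $q\in\operatorname{int}K\setminus\Gamma$ and $t>0$ with $\Phi_t(q)\notin K$. In a ball about $q$ contained in $K$, choose $q'$ on a different orbit. Let $\chi\ge0$ be a smooth bump, positive at $\Phi_t(q)$, whose support misses $K$, $\Gamma$ and the forward orbit of $q'$. By (1), the phase of $f/(1+\chi)$ is

$$\phi-\omega\int_0^\infty\chi\circ\Phi_s\,ds.$$

The integral is positive at $q$ and zero at $q'$, so its differential does not vanish identically on the ball. ∎

**Lemma 2.** *For a regular set $A$ and $P\in\mathcal P_n$,*

$$\|dP\|_A\le Cn^{5/2}\|P\|_A. \tag{S1}$$

*For each fixed integer $L$, all large $n$, and $P\in\mathcal P_{Ln}$,*

$$\|P\|_K\le2n^{2d}\|P\|_{\rm emp}. \tag{S2}$$

*Proof.* At $(\theta_0,y_0)\in A$, use the coordinate $z=\tan((\theta-\theta_0)/2)$. The point is the vertex of a truncated convex cone in $A$ whose width and diameter are comparable to $n^{-1/2}$. On this cone $(1+z^2)^n$ is bounded, and $(1+z^2)^nP$ is an algebraic polynomial of degree $O(n)$. Markov's inequality on a convex body, $\|\nabla p\|\le4(\deg p)^2\|p\|/\text{width}$ [10], gives (S1).

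Nearby points of a regular set are joined within it by paths of length comparable to their distance. Hence (S1) gives $|P|\ge\|P\|_K/2$ on the part of $K$ within $n^{-3}$ of a maximum point of $|P|$. Since the sample resolves $K$, (S2) follows. ∎

**Lemma 3.** *Let $U\supset\Gamma$ be a fixed compact set, real or complex, on which $d\phi$ is defined and bounded. Suppose that*

$$\|\beta\|_U\le\Lambda\|\langle\beta,f\rangle\|_{\rm emp}\qquad(\beta\in\mathcal Z_n).$$

*Let $\beta_n$ be admissible in the minimization, with $e_K=\|\beta_n-d\phi\|_K\le1$ and $e_U=\|\beta_n-d\phi\|_U\le1$. If $\Lambda e_K$ is sufficiently small, then*

$$|\hat\omega_n-\omega|+\|\hat\beta_n-d\phi\|_U\le C\Lambda\big(e_K+S+S\|\hat\beta_n\|_K\big)+e_U.$$

*Proof.* Write $\mathcal E=e_K+S+S\|\hat\beta_n\|_K$. Comparing the minimizer with $(\beta_n,\omega)$ gives $\|\langle\hat\beta_n,f\rangle-\hat\omega_n\|_{\rm emp}\le C\mathcal E$.

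Set $c=1-\hat\omega_n/\omega$ and $\beta=\hat\beta_n-(1-c)\beta_n$. Then $\oint_\Gamma\beta=2\pi c$, so $|c|\le C\|\beta\|_U$. Also

$$\langle\beta,f\rangle=(\langle\hat\beta_n,f\rangle-\hat\omega_n)-(1-c)(\langle\beta_n,f\rangle-\omega).$$

Thus $\|\beta\|_U\le C\Lambda\mathcal E+C\Lambda e_K\|\beta\|_U$. Absorb the last term, and use $\hat\beta_n-d\phi=\beta-c\beta_n+(\beta_n-d\phi)$. ∎

## 2. Review of approximation on an arc

In secs. 2–5, $K=I\times Q$. On the cylinder $\mathbb C/2\pi\mathbb Z$, define $x$ and $G\ge0$ by

$$x(\theta)=\frac{2\cos\theta-1-\cos\alpha}{1-\cos\alpha},\qquad \cosh G=\frac{|x-1|+|x+1|}{2}.$$

This is the change of variable used in [3, 4], and $G$ is the pullback of the Green function of $[-1,1]$. It vanishes exactly on $I$, is harmonic elsewhere, and equals $|\operatorname{Im}\theta|+O(1)$. Its maximum on $\mathbb T$ is $G(\pi)=\kappa$.

Put $\Omega_s=\{G<s\}$ and $\overline\Omega_s=\{G\le s\}$, so that $\overline\Omega_0=I$. Factoring $x\pm1$ into sines shows that $G$ increases with $|\operatorname{Im}\theta|$. Consequently $\Omega_s$ is simply connected for $s\le\kappa$, and is an annulus containing $\mathbb T$ for $s>\kappa$. The critical region of sec. V A is $\Omega_\kappa$.

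The identity $2\cosh\operatorname{Im}\theta=|\cos\theta-1|+|\cos\theta+1|$ and the triangle inequality show that $\Omega_s$ is tallest on the imaginary axis. Its half-height $\sigma_s$ satisfies

$$\sinh(\sigma_s/2)=\cos(\ell/4)\sinh(s/2),\qquad \sinh(\sigma_\kappa/2)=\sin(\ell/4). \tag{S3}$$

We use four classical facts [11, 12]. Write $\|F\|_s=\|F\|_{\overline\Omega_s}$, and let $\mathbb D_r\subset\mathbb C^{d-1}$ be the closed polydisc of radius $r$.

*Growth.* For a trigonometric polynomial $P$ of degree at most $n$, the maximum principle applied to $\log|P|-nG$ gives

$$\|P\|_t\le e^{n(t-s)}\|P\|_s\qquad(0\le s\le t). \tag{S4}$$

*Interpolation.* For $F$ holomorphic near $\overline\Omega_t$, the maximum principle on $\{0<G<t\}$ gives

$$\|F\|_s\le\|F\|_0^{1-s/t}\|F\|_t^{s/t}. \tag{S5}$$

*Real and complex neighborhoods.* For $F$ holomorphic near $\mathbb D_{r_0}$ and small $r$,

$$\|F\|_{\mathbb D_r}\le\|F\|_{\mathbb D_{r_0}\cap\mathbb R^{d-1}}^{1-\gamma}\|F\|_{\mathbb D_{r_0}}^\gamma,\qquad\gamma=Cr/r_0. \tag{S6}$$

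This is the two-constants theorem on half-discs, applied one coordinate at a time.

*Approximation.* Let $F$ be real on $K$ and holomorphic on $\Omega_\rho\times\mathcal N$, where $\mathcal N$ is a complex neighborhood of $Q$. Choose $\nu>0$ so that $\mathcal N$ contains the closed product of Bernstein ellipses of parameter $e^{2\nu}$ about $Q$. Let $\mathcal N'$ be the product with parameter $e^\nu$.

Separating even and odd parts gives $F=F_1(x,y)+\sin\theta\,F_2(x,y)$, with $F_1,F_2$ holomorphic. Their tensor Chebyshev coefficients are $O(e^{-\rho'k-2\nu|j|})$ for every $\rho'<\rho$. If $M\ge\rho/\nu$, truncation gives $F^{(n)}\in\mathcal P_n$ with

$$|F-F^{(n)}|+|dF-dF^{(n)}|\le e^{-(\rho-s)n+o(n)}\quad\text{on }\overline\Omega_s\times\mathcal N',\quad 0\le s<\rho. \tag{S7}$$

Taking $\rho$ small shows that, for any $M$, every function real analytic near $K$ is approximable at some geometric rate.

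In particular, let $f$ be real analytic near $K$, and fix $A>0$. Approximating $f$ at order $Ln$ with $L$ large and applying (S2) gives, for all large $n$,

$$\|\langle\beta,f\rangle-\varpi\|_K\le2n^{2d}\|\langle\beta,f\rangle-\varpi\|_{\rm emp}+e^{-An}\|\beta\|_K \tag{S8}$$

for every $\beta\in\mathcal Z_n$ and $\varpi\in\mathbb R$.

Finally, put $E_n(\theta)=T_n(-x(\theta))$, where $T_n$ is the Chebyshev polynomial. Then $|E_n|\le1$ on $I$, and $E_n=\cosh(nG)$ in the gap. For any weight $k$ lying between two fixed positive constants,

$$\int_{\mathbb T}E_n\,k\,d\theta=e^{\kappa n+o(n)}. \tag{S9}$$

## 3. Oscillators with known ground truth

For a real analytic periodic function $h$ with $|h|\le1/2$, consider

$$f_h(\theta,y)=\frac{(1,-y)}{1+yh(\theta)},\qquad |y|<2,$$

and take $Q=[-1,1]$. The cycle is $y=0$, traversed at unit speed. Substitution into (1) shows that the phase is $\theta+y\,p[h](\theta)$, where

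$$p[h]'-p[h]=h,\qquad p[h](\theta)=-\int_0^\infty e^{-t}h(\theta+t)\,dt.$$

Thus $p[h]$ is the transverse PRC. By (S9), uniformly in $\theta\in\mathbb T$,

$$|p[E_n](\theta)|=e^{\kappa n+o(n)}. \tag{S10}$$

## 4. Stability of the phase equation on an arc

Write $f=(a,b)$, where $a=\dot\theta$.

**Assumption A.** The field $f$ is real analytic on the basin, which contains $\mathbb T\times Q$. The cycle is $\Gamma=\mathbb T\times\{0\}$. The slope $v=b/a$ continues holomorphically to a neighborhood of $\overline\Omega_\kappa\times\{0\}$.

Fix $t>\kappa$ and $r_0\le1$ such that $v$ is holomorphic near $\overline\Omega_t\times\mathbb D_{r_0}$. Decrease $r_0$ so that the real points of $\mathbb T\times\mathbb D_{r_0}$ lie in $\mathbb T\times Q$ and have $a>0$. Invariance of $\Gamma$ gives $v(\theta,0)=0$. We write

$$g=(1,v),\qquad R=\langle\beta,g\rangle,\qquad\|F\|_{s,r}=\|F\|_{\overline\Omega_s\times\mathbb D_r}.$$

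The first lemma inverts the equation on a complex region that closes up around the cycle.

**Lemma 4.** *Under Assumption A, for each $s\in(\kappa,t)$ there is $B>1$ such that*

$$\|\beta\|_{s,r/B}\le\frac Br\|R\|_{s,r}$$

*for all $n$, all $\beta\in\mathcal Z_n$, and $0<r\le r_0$.*

*Proof.* From $\theta\in\overline\Omega_s$, follow the path that runs vertically to the real axis and then along it to $+\infty$. This path stays in $\overline\Omega_s$ because $s>\kappa$. Along it, solve $dY/dz=v(z,Y)$ with $Y(\theta)=y$.

The Floquet multipliers of the zero solution lie inside the unit disc. Apply Gronwall's inequality on the vertical part and linearized stability on the horizontal part. This gives $C_1\ge1$ and $\lambda>0$ such that, after arc length $l$,

$$|Y|_\infty\le C_1e^{-\lambda l}|y|_\infty\qquad(y\in\mathbb D_{r_0/C_1}).$$

Write $\beta=c\,d\theta+dw$. The difference $w(z,Y)-w(z,0)$ has derivative $R(z,Y)-R(z,0)$ along the path. It tends to zero because $w$ is periodic. Hence

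$$w(\theta,y)-w(\theta,0)=-\int_\theta^{+\infty}\big(R(z,Y)-R(z,0)\big)\,dz. \tag{S11}$$

For $y\in\mathbb D_{r/C_1}$, the Schwarz lemma bounds the integrand by $2\|R\|_{s,r}|Y|_\infty/r$. The left side is therefore bounded by $C\|R\|_{s,r}$. Cauchy's estimate bounds $w_y$ by $C\|R\|_{s,r}/r$ on $\mathbb D_{r/(2C_1)}$. The remaining component of $\beta$ is $R-v\cdot w_y$, which obeys the same bound. ∎

**Lemma 5.** *Under Assumption A, for every $\epsilon>0$ there is a set $U=\overline\Omega_s\times\mathbb D_{r'}$, with $\kappa<s<\kappa+\epsilon$ and $r'>0$, such that*

$$\|\beta\|_U\le e^{(\kappa+\epsilon)n}\|\langle\beta,f\rangle\|_{\rm emp} \tag{S12}$$

*for all large $n$ and all $\beta\in\mathcal Z_n$. Moreover, for some $C_0$ and all large $n$,*

$$\|\beta\|_K\le e^{C_0n}\|\langle\beta,f\rangle\|_{\rm emp},\qquad \|\langle\beta,f\rangle\|_K\le4n^{2d}\|\langle\beta,f\rangle\|_{\rm emp}. \tag{S13}$$

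*Proof.* Assume $\beta\ne0$. Choose $s<t$ with $\kappa<s<\kappa+\epsilon/4$, and put $\vartheta=s/t$ and $L=M(d-1)$. The components of $\beta$ have total degree at most $Ln$ in $y$, so

$$\|\beta\|_{s,r_2}\le(r_2/r_1)^{Ln}\|\beta\|_{s,r_1}\qquad(0<r_1\le r_2). \tag{S14}$$

*Step 1: from the annulus to the arc.* By (S4),

$$\|R\|_{t,r}\le C\|\beta\|_{t,r}\le Ce^{n(t-s)}\|\beta\|_{s,r}.$$

Combine this with Lemma 4 and (S5). Since $(t-s)\vartheta=s(1-\vartheta)$, we obtain

$$\|\beta\|_{s,r/B}\le\frac Cr\big(e^{ns}\|R\|_{0,r}\big)^{1-\vartheta}\|\beta\|_{s,r}^{\vartheta}.$$

*Step 2: removing the loss of radius.* Apply this inequality at the radii $r,r/B,\dots,r/B^{J-1}$, and put $r'=r/B^J$. The result is

$$\|\beta\|_{s,r'}\le C_{r,J}\big(e^{ns}\|R\|_{0,r}\big)^{1-\vartheta^J}\|\beta\|_{s,r}^{\vartheta^J}.$$

By (S14), $\|\beta\|_{s,r}\le B^{JLn}\|\beta\|_{s,r'}$. Therefore

$$\|\beta\|_{s,r'}\le C_{r,J}\,B^{nLJ\vartheta^J/(1-\vartheta^J)}e^{ns}\|R\|_{0,r}.$$

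Since $J\vartheta^J\to0$, we can fix $J$ independently of $r$ so that

$$\|\beta\|_{s,r'}\le C_re^{(\kappa+\epsilon/2)n}\|R\|_{0,r}.$$

*Step 3: from complex to real states.* At real points, $R=\langle\beta,f\rangle/a$. Thus (S6) and (S14) give

$$\|R\|_{0,r}\le C\|\langle\beta,f\rangle\|_K^{1-\gamma}\big((r_0/r')^{Ln}\|\beta\|_{s,r'}\big)^\gamma,\qquad \gamma=Cr/r_0.$$

Substituting into Step 2 and rearranging yields

$$\|\beta\|_{s,r'}\le C_re^{\xi n}\|\langle\beta,f\rangle\|_K,\qquad \xi=\frac{\kappa+\epsilon/2+\gamma L\log(r_0B^J/r)}{1-\gamma}.$$

As $r\to0$, $\xi\to\kappa+\epsilon/2$. Fix $r$ with $\xi<\kappa+\epsilon$.

*Step 4: passing to the sample.* Step 3 and (S14) imply $\|\beta\|_K\le e^{An}\|\langle\beta,f\rangle\|_K$ for some $A$. Apply (S8) with $\varpi=0$ and exponent $A+1$, and absorb its last term. This proves the second inequality of (S13). The first inequality and (S12) then follow. ∎

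## 5. The Temporal 1-Form estimated from an arc

**Theorem 1.** *Suppose that Assumption A holds and $K=I\times Q$.*

*(a) Suppose that $u$ continues holomorphically to $\Omega_\rho\times\mathcal N$, where $\rho>\kappa$ and $\mathcal N$ is a complex neighborhood of $Q$. Fix $M$ large enough for (S7). For every $\epsilon>0$ there is a complex neighborhood $U$ of the entire cycle such that, for all large $n$,*

$$|\hat\omega_n-\omega|+\|\hat\beta_n-d\phi\|_U\le e^{(\kappa+\epsilon)n}\big(e^{-\rho n}+S(1+\|\hat\beta_n\|_K)\big).$$

*This holds for (3) and for its bounded version. In particular, exact data give exponential convergence.*

*(b) Suppose that $u$ has no holomorphic continuation to a neighborhood of $\Omega_\kappa\times\{0\}$. With exact data, free frequency, and any $M$,*

$$\liminf_{n\to\infty}|\hat\omega_n|^{1/n}<1,$$

*and there is no $q\in K$ at which $\hat\beta_n(q)\to d\phi(q)$.*

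Some remarks precede the proof.

*Remark 1 (The threshold).* Let $u$ and $v$ be holomorphic on $\{|\operatorname{Im}\theta|<\sigma\}\times\mathcal N$, and define $\rho$ by $\sigma_\rho=\sigma$. By (S3), $\rho>\kappa$ is equivalent to (4), so (a) applies when (4) holds.

If $\rho<\kappa$, take $f_h$ with $h=c_0/(\cosh\rho-x)$ and $c_0>0$ small. Its slope is entire. Its phase is holomorphic in the strip and singular at $\pm i\sigma\in\Omega_\kappa$. Part (b) applies, so (4) is sharp.

*Remark 2 (A known frequency does not help).* In the same example, fix $\varpi=1$. Integrate the cost against $(1+yh)^2\,m(d\theta)\,dy$, where $m$ is the even measure on $I$ whose image under $x$ is the Chebyshev weight. For $\beta=d\theta+dw$ the cost becomes

$$\int(w_\theta-yw_y-yh)^2\,dm\,dy.$$

Up to a constant, its minimizer is $w=y\,p[h_n]$, where $h_n$ is the $n$th partial sum of

$$h=\frac{c_0}{\sinh\rho}\Big(1+2\sum_{k\ge1}(-1)^ke^{-\rho k}E_k\Big).$$

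By (S10), successive PRC estimates differ by $e^{(\kappa-\rho)n+o(n)}$ at every angle. They diverge if $\rho<\kappa$. If $\rho>\kappa$, this shows that the exponent in (a) is exact. Sufficiently large finite samples behave in the same way, since at each order the minimizer depends continuously on the measure.

*Remark 3 (The two hypotheses).* If $u$ continues to a neighborhood of $\overline\Omega_\kappa\times\{0\}$, then (a) applies for every sufficiently small $Q$. For data near the cycle, the theorem therefore leaves only the borderline case undecided.

*Remark 4 (Isochron geometry).* Since $U$ is complex, Cauchy's estimates give convergence of all derivatives on a real tube about $\Gamma$.

*Proof of Theorem 1.* (a) We may assume $\epsilon<\rho-\kappa$. Take $U$ from Lemma 5 with $\epsilon/2$ in place of $\epsilon$, and decrease $r'$ so that $\mathbb D_{r'}\subset\mathcal N'$. Applying (S7) to $u$ gives forms $\beta_n\in d\theta+d\mathcal P_n$ with

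$$e_K\le e^{-\rho n+o(n)},\qquad e_U\le e^{-(\rho-s)n+o(n)}.$$

For large $n$ these are also admissible in the bounded version. Lemma 3, with $\Lambda=e^{(\kappa+\epsilon/2)n}$, gives the claim.

(b) Let $\bar E_n$ be the mean of $E_n$ over $\mathbb T$. The pair $(E_n\,d\theta/\bar E_n,\,0)$ is admissible in (3). It places almost all of its circulation in the gap. By (S9), comparison with this pair gives

$$\|\langle\hat\beta_n,f\rangle-\hat\omega_n\|_{\rm emp}\le e^{-\kappa n+o(n)}. \tag{S15}$$

Suppose, for a contradiction, that $|\hat\omega_n|\ge e^{-o(n)}$, and put $\tau_n=\hat\beta_n/\hat\omega_n$. By (S13) and (S15), $\|\tau_n\|_K\le2e^{C_0n}$. Then (S8) gives

$$\|\langle\tau_n,f\rangle-1\|_K\le e^{-\kappa n+o(n)}. \tag{S16}$$

Set $H_n=\langle\tau_{n+1}-\tau_n,g\rangle$. Fix $0<s_1<\kappa$, and take $\epsilon=(\kappa-s_1)/4$. By (S12) and (S16), $\|H_n\|_{\kappa,r'}\le e^{2\epsilon n}$ for large $n$.

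For real $y\in\mathbb D_{r'}$, (S16) also gives $|H_n|\le e^{-\kappa n+o(n)}$ on $I$. By (S5), $|H_n|\le e^{-\epsilon n}$ on $\overline\Omega_{s_1}$ for these $y$. Applying (S6) with $\gamma\le1/6$ gives

$$\|H_n\|_{s_1,r''}\le e^{-\epsilon n/2}$$

for some fixed $r''>0$. Therefore $\langle\tau_n,g\rangle$ converges uniformly on $\overline\Omega_{s_1}\times\mathbb D_{r''}$. By (S16), its limit is a holomorphic continuation of $1/a$.

Equation (1) reads

$$u_\theta+v\cdot u_y=\omega/a-1.$$

The derivation of (S11), along the real axis with $w=u$ and $R=\omega/a$, shows that $u(0,\cdot)$ is analytic near $0$. Integrating along characteristics in the simply connected region $\Omega_{s_1}$ now continues $u$ to a neighborhood of $\Omega_{s_1}\times\{0\}$. Since $s_1<\kappa$ was arbitrary, this contradicts the hypothesis.

Hence $\hat\omega_n\to0$ exponentially along a subsequence. By (S15) and (S13), $\langle\hat\beta_n,f\rangle\to0$ uniformly on $K$ along that subsequence. Since $\langle d\phi,f\rangle=\omega$, convergence fails at every point of $K$. ∎

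## 6. The Temporal 1-Form estimated from a general region

We now drop Assumption A. Let $K\subset X$ be regular subsets of the basin, with $X$ forward invariant and $\Gamma\subset\operatorname{int}X$. The set $K$ need not meet $\Gamma$. In this section $\kappa>0$ is any number such that

$$\|P\|_X\le e^{\kappa n}\|P\|_K\qquad(n\ge1,\ P\in\mathcal P_n). \tag{S17}$$

Such a number exists: $K$ contains a box, and the one-variable growth inequality applies in each coordinate. For $K=I\times Q$ and $X=\mathbb T\times Q$, the value (2) works.

Say that $F$ has *rate* $\rho>\kappa$ if there are $F_n\in\mathcal P_n$ converging to $F$ on $X$ with $\|F-F_n\|_K\le e^{-\rho n+o(n)}$. Rate $\infty$ means every finite rate. Summing successive differences and using (S17) gives

$$\|F-F_n\|_X\le e^{-(\rho-\kappa)n+o(n)}.$$

By (S1), both bounds also hold for first derivatives.

**Theorem 2.** *Suppose that $u$ has rate $\rho$, and that some positive continuous multiple $g$ of $f$ has components of rate $\rho_f\le\infty$. Assume*

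$$\frac1\rho+\frac1{\rho_f}<\frac1\kappa,$$

*and put $\kappa'=(1/\kappa-1/\rho_f)^{-1}<\rho$. For every $\epsilon>0$ and all large $n$, the minimizer (3) satisfies*

$$|\hat\omega_n-\omega|+\|\hat\beta_n-d\phi\|_X\le e^{(\kappa'+\epsilon)n}(e^{-\rho n}+S)$$

*whenever the right side is at most one.*

*Remark 5.* If $f$ is rational in $(\cos\theta,\sin\theta,y)$, with denominators nonzero on $X$, clearing denominators gives $\rho_f=\infty$. The condition becomes $\rho>\kappa$, which is sharp by Remarks 1 and 2. Entire functions also have rate $\infty$. We do not claim sharpness for finite $\rho_f$.

*Proof.* Let $\beta=c\,d\theta+dw\in\mathcal Z_n$ and $m=\|\langle\beta,f\rangle\|_X$. Normalize $w$ to vanish at a point of $\Gamma$. Integration along $\Gamma$ gives $|c|+\|w\|_\Gamma\le Cm$, and hence $\|\langle dw,f\rangle\|_X\le Cm$.

Trajectories in $X$ approach $\Gamma$ at a uniform exponential rate $\lambda$. Following them for a sufficiently long time $T$ gives

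$$\|w\|_X\le C(1+T)m+Ce^{-\lambda T}\|dw\|_X.$$

Take $T$ to be a large multiple of $\log n$ and use (S1). The last term is absorbed, and we obtain

$$\|\beta\|_X\le Cn^3\|\langle\beta,g\rangle\|_X. \tag{S18}$$

It suffices to treat finite $\rho_f$, since $\epsilon$ is arbitrary. Fix $\mu>\kappa/(\rho_f-\kappa)$, put $j=\lceil\mu n\rceil$, and let $g_j$ approximate $g$ at order $j$. Apply (S17) and (S2) to $\langle\beta,g_j\rangle\in\mathcal P_{n+j}$. With (S18), this gives

$$\begin{aligned}\|\beta\|_X\le{}&Cn^{2d+3}e^{\kappa(n+j)}\big(\|\langle\beta,f\rangle\|_{\rm emp}+\|g-g_j\|_K\|\beta\|_X\big)\\&+Cn^3\|g-g_j\|_X\|\beta\|_X.\end{aligned}$$

Both coefficients of $\|\beta\|_X$ on the right tend to zero, because $\kappa(1+\mu)<\rho_f\mu$. As $\mu$ decreases to its lower bound, $\kappa(1+\mu)\to\kappa'$. Thus the hypothesis of Lemma 3 holds with $U=X$ and $\Lambda=e^{(\kappa'+\epsilon/2)n}$.

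Apply that lemma to the approximants of $u$. The assumed bound on the right side gives $\Lambda e_K\to0$ and $\Lambda S\le e^{-\epsilon n/2}$. The term involving $\|\hat\beta_n\|_K\le\|d\phi\|_K+\|\hat\beta_n-d\phi\|_X$ can therefore be absorbed. ∎

## 7. Random velocity errors

We return to the value of $\kappa$ in (2).

**Theorem 3.** *Assume the hypotheses of Theorem 1(a). Draw the states independently from a density bounded below on $K$. Conditionally on the states, let the errors be independent and centered, with $\mathbb E|\eta_i|^2\le1$.*

*Replace the velocities by their componentwise least squares fit from $\mathcal P_j$, where $j=\lceil\log^2N\rceil$. Apply the bounded version of (3) with $n=\lceil(\log N)/(2\rho)\rceil$. For every $\epsilon>0$ there is a neighborhood $U$ of $\Gamma$ such that, with probability tending to one,*

$$|\hat\omega_n-\omega|+\|\hat\beta_n-d\phi\|_U\le N^{-\frac12(1-\kappa/\rho)+\epsilon}.$$

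*This holds uniformly over the oscillators $f_h$ with $h$ holomorphic and $|h|\le1/4$ on $\Omega_\rho$. For this family, with fixed nondegenerate Gaussian noise, no estimator of the PRC at any given angle has a better uniform exponent.*

*Proof.* The preliminary fit is an orthogonal projection onto a space of dimension $O(j^d)$. By (S7), the errors of the fitted velocities satisfy

$$\mathbb E S^2\le Ce^{-cj}+Cj^d/N$$

for some $c>0$. Thus, with probability tending to one, $S\le N^{-1/2}\log^{d+1}N$ and the sample resolves $K$. Theorem 1(a) allows arbitrary errors, so it gives the upper bound. Its constants are uniform over the stated family, since the slope is always $-y$ and both $f_h$ and $y\,p[h]$ are uniformly bounded on $\Omega_\rho\times\{|y|<2\}$.

For the lower bound, compare $h=0$ with $h=e^{-\rho n}E_n/4$. Both belong to the family by (S4). Their vector fields differ by $O(N^{-1/2})$ on $K$, so the Kullback–Leibler divergence between the two data distributions is bounded. The sum of the error probabilities of any test between them is therefore bounded below.

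By (S10), their PRCs differ at every angle by $N^{-\frac12(1-\kappa/\rho)+o(1)}$. Under one of the two distributions, any estimator must err by at least half this amount with probability bounded away from zero. ∎

The last result concerns raw velocities, without the preliminary fit.

**Theorem 4.** *Let $f$ be smooth, with $\Gamma=\mathbb T\times\{0\}$ and $\mathbb T\times Q$ in the basin. Let the state have any distribution $\mu$ on $\mathbb T\times Q$, and put $\delta^2=\int|y|^2d\mu$. Suppose that*

$$\mathbb E(\eta\mid q)=0,\qquad\operatorname{Cov}(\eta\mid q)=VD(q),$$

*where $0<V\le1$ and $D$ is smooth and positive definite. Let $\hat\beta_n$ minimize the expected cost in (3) with $\varpi=\omega$. With $\zeta$ given by (5),*

$$\int|\hat\beta_n-\zeta|^2d\mu\le C\Big(V+\frac{\delta^2+e_n^2}{V}\Big),$$

*where $e_n\to0$. Neither $C$ nor $e_n$ depends on $\mu$ or $V$.*

*Remark 6.* In an Euler model with noise amplitude $\varepsilon$ and time step $\Delta$, one has $V=\varepsilon^2/\Delta$. If the steady-state spread is $\delta=O(\varepsilon)$, the bound for large $n$ is $O(\Delta+\varepsilon^2/\Delta)$, with or without a gap. For $f_h$ and isotropic noise, $\zeta=d\theta$ on $\Gamma$ whatever the true PRC may be.

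This is consistent with [1, Thm. 3], where the sampling distribution stays fixed as the noise vanishes. The cause is the familiar bias from squaring a noisy residual [13].

*Proof.* The expected cost is

$$\mathcal J(\beta)=\int\big[(\langle\beta,f\rangle-\omega)^2+V\beta^{\mathsf T}D\beta\big]\,d\mu.$$

Its pointwise minimizer is $\zeta_V=\omega D^{-1}f/(V+f^{\mathsf T}D^{-1}f)=\zeta+O(V)$. Completing the square gives

$$\mathcal J(\beta)-\mathcal J(\zeta_V)=\int(\beta-\zeta_V)^{\mathsf T}(ff^{\mathsf T}+VD)(\beta-\zeta_V)\,d\mu.$$

Let $\zeta^{(y)}$ denote the transverse components of $\zeta$. Since $\langle\zeta,f\rangle=\omega$, the closed form

$$d\theta+d\big[u(\theta,0)+y\cdot\zeta^{(y)}(\theta,0)\big]$$

agrees with $\zeta$ on $\Gamma$. Truncate its Fourier series at order $n$, with uniform error $e_n$. The resulting admissible form $\beta_n$ satisfies $|\beta_n-\zeta_V|\le C(|y|+V)+e_n$. Since $\mathcal J(\hat\beta_n)\le\mathcal J(\beta_n)$,

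$$V\int|\hat\beta_n-\zeta_V|^2d\mu\le C(\delta^2+V^2+e_n^2).$$

Dividing by $V$ and using $\zeta_V=\zeta+O(V)$ completes the proof. ∎
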